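# A SHORT PROOF OF THE PARAMETRIC BORWEIN-PREISS VARIATIONAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of Georgiev's parametric Borwein-Preiss variational principle is given. The principle concerns convex lower semi-continuous functions on a closed convex subset of a Banach space, depending on a parameter from a paracompact space. The dependence is assumed to be upper semi-continuous, and equi-lower semi-continuous on bounded sets. The conclusion is that near any continuous approximate minimizer there is a continuous exact minimizer of a perturbation of Borwein-Preiss type.

The proof selects successive approximate minimizers inside open balls whose radii are fixed in advance. One inequality then gives both the semi-continuity needed for the selection and the uniform convergence of the selected mappings.

## 1. INTRODUCTION

The variational principles of Ekeland [3] and of Borwein and Preiss [1] replace an approximate minimizer of a function by an exact minimizer of a perturbed function. For convex functions depending on a parameter, Georgiev showed under suitable semi-continuity assumptions that the new minimizer can be chosen continuously (see [5] for the first principle and [6, Theorem 3.1] for the second). Veselý [12] later gave a modified version of the result of [6]. Deville and Procházka [2] obtained a parametric principle with constraints by a Baire category argument.

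We give a short proof of [6, Theorem 3.1], with all its conclusions and the same constants (Theorem 3.1 below). The only non-elementary fact used is the existence of partitions of unity on paracompact spaces.

The tool is Lemma 2.1, which rests on the following observation. If $u$ minimizes $h$ up to $\mu r^p$, then no point outside the open ball with centre $u$ and radius $r$ gives $h+\mu\|\cdot-u\|^p$ a smaller value than the centre does. The next approximate minimizer can therefore be selected inside this ball. This removes three parts of the proof in [6]:

- the argument by contradiction that the sublevel sets of the perturbed functions are locally uniformly bounded, with its distinction between bounded and unbounded domains;
- the separate estimate of the distance between consecutive approximate minimizers;
- the choice of an auxiliary function which makes the sum of these estimates small enough.

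The weights and the radii are now given by explicit formulas, and uniform convergence on the whole parameter space is immediate. Minimality of the limit follows from the monotonicity of the partial sums, with no estimate of the tail of the series.

Several ingredients are known. Successive penalization is the method of [1]. Taking each tolerance to be a weight times a prescribed small number comes from the non-parametric proofs of Li and Shi [8] and of Kruger, Plubtieng and Seangwattana [7]. Those proofs choose points in nested closed sublevel sets. In the parametric setting, the parameters for which a fixed point belongs to such a set need not form an open set, and this is why we use open balls. The gluing of local choices is Michael's argument [10], also used in [6, Lemma 2.1]. Our contribution is the combination of these ideas in Lemma 2.1. The detailed comparison above is with [6]. The full texts of [2] and [12] were not available to us, and we do not claim their additional results.

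In Section 4 we derive a continuous choice of subgradients when the domain is a whole Banach space with Fréchet differentiable norm.

## 2. CONTINUOUS $\varepsilon$-MINIMIZERS

Throughout, $X$ is a paracompact (Hausdorff) space, $Y$ is a non-empty closed convex subset of a Banach space $E$, $p\ge1$, and $\mathbb R_+=(0,\infty)$. Recall that every open cover of $X$ has a locally finite continuous partition of unity subordinated to it [4, Theorem 5.1.9].

We call a function $h:X\times Y\to\mathbb R$ *admissible* if:

(i) $h(x,\cdot)$ is convex and lower semi-continuous for each $x\in X$;

(ii) $h(\cdot,y)$ is upper semi-continuous for each $y\in Y$;

(iii) for each bounded set $Y_0\subset Y$ the family $\{h(\cdot,y):y\in Y_0\}$ is equi-lower semi-continuous. That is, given $a\in X$ and $\gamma>0$, there is a neighborhood of $a$ on which $h(x,y)>h(a,y)-\gamma$ for all $y\in Y_0$.

For $\varepsilon:X\to\mathbb R_+$, a mapping $u:X\to Y$ is an *$\varepsilon$-minimizer* of $h$ if

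$$h(x,u(x))\le h(x,y)+\varepsilon(x)\qquad\forall x\in X,\ \forall y\in Y.$$

**Lemma 2.1.** *Let $h$ be admissible, let $\mu,r:X\to\mathbb R_+$ be continuous, and let $u$ be a continuous $\mu r^p$-minimizer of $h$. Put*

$$g(x,y)=h(x,y)+\mu(x)\|y-u(x)\|^p .$$

*Then*

(a) *$g$ is admissible;*

(b) *for every continuous $\delta:X\to\mathbb R_+$, the function $g$ has a continuous $\delta$-minimizer $w$ such that $\|w(x)-u(x)\|<r(x)$ for all $x\in X$.*

*Proof.* (a) The added term is convex and continuous in $y$. It is also continuous in $x$, uniformly for $y$ in a bounded set, because $\big|\|y-u(x)\|-\|y-u(a)\|\big|\le\|u(x)-u(a)\|$ and $(s,t)\mapsto st^p$ is uniformly continuous on bounded subsets of $[0,\infty)^2$. So (i)–(iii) are preserved.

(b) Put $D(x)=\{y\in Y:\|y-u(x)\|<r(x)\}$ and $m(x)=\inf g(x,Y)$. The number $m(x)$ is finite, since $g\ge h$ and $h$ has an approximate minimizer. For $y\in Y\setminus D(x)$ we have

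$$g(x,y)\ \ge\ h(x,y)+\mu(x)r(x)^p\ \ge\ h(x,u(x))\ =\ g(x,u(x)).\tag{1}$$

As $u(x)\in D(x)$, it follows that

$$m(x)=\inf g(x,D(x)).\tag{2}$$

Let $a\in X$ and $\gamma>0$. For $x$ near $a$, all the sets $D(x)$ lie in one bounded set. So by (iii), for $x$ near $a$,

$$g(x,y)>g(a,y)-\gamma\ge m(a)-\gamma\qquad\forall y\in D(x),$$

and (2) gives $m(x)\ge m(a)-\gamma$. Thus $m$ is lower semi-continuous. Together with (ii), this shows that the sets

$$U_z=\{x\in X:\ \|z-u(x)\|<r(x),\ \ g(x,z)<m(x)+\delta(x)\},\qquad z\in Y,$$

are open. By (2) they cover $X$.

Take a locally finite continuous partition of unity $\{\varphi_j\}$ and points $z_j\in Y$ such that $\varphi_j$ vanishes outside $U_{z_j}$. The mapping $w(x)=\sum_j\varphi_j(x)z_j$ is continuous. Each $w(x)$ is a convex combination of points of the convex set $\{z\in D(x):g(x,z)<m(x)+\delta(x)\}$, so it belongs to this set. $\square$

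## 3. PARAMETRIC BORWEIN-PREISS VARIATIONAL PRINCIPLE

**Theorem 3.1** (Georgiev [6]). *Let $X$ be a paracompact space, $Y$ a non-empty closed convex subset of a Banach space, and $f:X\times Y\to\mathbb R$ a function satisfying* (i)–(iii). *Let $p\ge1$ and $\alpha>0$, and let $\varepsilon,\lambda:X\to\mathbb R_+$ and $y_0:X\to Y$ be continuous, with*

$$f(x,y_0(x))\le\inf f(x,Y)+\varepsilon(x)\qquad\forall x\in X.\tag{3}$$

*Then there are continuous mappings $v,y_n:X\to Y$ $(n\ge1)$ and continuous functions $\nu_n:X\to\mathbb R_+$ $(n\ge0)$ with $\sum_{n=0}^\infty\nu_n(x)=1$, such that $y_n\to v$ uniformly on $X$ and*

$$\|v(x)-y_0(x)\|<\lambda(x)\qquad\forall x\in X,\tag{4}$$

$$f(x,v(x))+\Delta(x,v(x))\le f(x,y)+\Delta(x,y)\qquad\forall x\in X,\ \forall y\in Y,\tag{5}$$

*where*

$$\Delta(x,y)=\sum_{n=0}^\infty\mu_n(x)\|y-y_n(x)\|^p,\qquad \mu_n(x)=\frac{\varepsilon(x)+\alpha}{\lambda(x)^p}\,\nu_n(x).$$

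*Proof.* Define continuous positive functions on $X$ by

$$\nu_0=\Big(\frac{\varepsilon}{\varepsilon+\alpha}\Big)^{\frac1{p+1}},\quad r_0=\nu_0\lambda,\qquad\quad \nu_n=\frac{1-\nu_0}{2^n},\quad r_n=\nu_n\min\{\lambda,1\}\quad(n\ge1).$$

Then $\sum_{n\ge0}\nu_n=1$, $\sum_{n\ge0}r_n\le\lambda$ and $\mu_0r_0^p=\varepsilon$, while $r_n\le2^{-n}$ for $n\ge1$.

Put $f_0=f$. By (3), $y_0$ is a $\mu_0r_0^p$-minimizer of $f_0$. Suppose that $f_n$ is admissible and $y_n$ is a continuous $\mu_nr_n^p$-minimizer of $f_n$. By Lemma 2.1, the function

$$f_{n+1}(x,y)=f_n(x,y)+\mu_n(x)\|y-y_n(x)\|^p$$

is admissible and has a continuous $\mu_{n+1}r_{n+1}^p$-minimizer $y_{n+1}$ with

$$\|y_{n+1}(x)-y_n(x)\|<r_n(x)\qquad\forall x\in X.\tag{6}$$

This defines $f_n$ and $y_n$ for all $n$. By (6) and the completeness of $Y$, the mappings $y_n$ converge uniformly to a continuous mapping $v:X\to Y$. Summing (6) over $n$ gives (4).

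Fix $x\in X$ and $y\in Y$. The series $\Delta(x,y)$ converges, since $\{y_n(x)\}$ is bounded, and $f_n$ increases pointwise to $f+\Delta$. Hence, for $k\le n$,

$$f_k(x,y_n(x))\le f_n(x,y_n(x))\le f(x,y)+\Delta(x,y)+\mu_n(x)r_n(x)^p .$$

Let $n\to\infty$. The last term tends to $0$ and $f_k(x,\cdot)$ is lower semi-continuous, so

$$f_k(x,v(x))\le f(x,y)+\Delta(x,y).$$

Letting $k\to\infty$ gives (5). $\square$

**Remark 3.2.** In [6] it is also assumed that $\inf f(\cdot,Y)$ is finite, and locally bounded below when $Y$ is unbounded. We did not use this assumption, and it follows from the others. Finiteness is clear from (3). For $x$ near a point $a$, the values $y_0(x)$ stay in a bounded set, so (3) and (iii) give

$$\inf f(x,Y)\ge f(x,y_0(x))-\varepsilon(x)\ge\inf f(a,Y)-1-\varepsilon(x).$$

**Remark 3.3.** The minimum obtained above is already strong, so the extra penalty term of [6, Remark 3.2] is not needed. (For strong minima in the non-parametric principle, see Loewen and Wang [9].) To see this, fix $x$, omit it from the notation, and put $F=f+\Delta$. For $n\ge1$ we have $\sum_{k>n}\mu_k=\mu_n$, and $\|y_k-y_n\|\le2r_n$ for $k>n$. Hence, for every $y\in Y$,

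$$F(v)\le F(y_n)\le f_n(y_n)+\mu_n(2r_n)^p,\qquad F(y)\ge f_n(y_n)-\mu_nr_n^p+\mu_n\|y-y_n\|^p .$$

Since $1+2^p\le3^p$, we get

$$F(y)-F(v)\ge\mu_n\big(\|y-y_n\|^p-(3r_n)^p\big).$$

A minimizing sequence $\{z_j\}$ of $F$ therefore satisfies $\limsup_j\|z_j-v\|\le5r_n$ for every $n\ge1$, and so it converges to $v$.

**Remark 3.4.** For $p=1$ the function $\Delta(x,\cdot)$ is Lipschitz with constant $(\varepsilon(x)+\alpha)/\lambda(x)$. So (5) gives the parametric form of Ekeland's inequality:

$$f(x,v(x))\le f(x,y)+\frac{\varepsilon(x)+\alpha}{\lambda(x)}\|y-v(x)\|\qquad\forall x\in X,\ \forall y\in Y.$$

## 4. AN APPLICATION OF THE PARAMETRIC BORWEIN-PREISS VARIATIONAL PRINCIPLE

Continuous selections of subdifferentials are obtained in [6, Corollary 4.4] through a parametric Kuhn-Tucker theorem. The following statement of this kind comes directly from the construction above. We write $\partial f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$.

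**Corollary 4.1.** *Let the assumptions of Theorem 3.1 hold with $Y=E$, and let the norm of $E$ be Fréchet differentiable on $E\setminus\{0\}$. Then there are norm continuous mappings $v:X\to E$ and $s:X\to E^*$ such that, for every $x\in X$,*

$$\|v(x)-y_0(x)\|<\lambda(x),\qquad s(x)\in\partial f(x,v(x)),\qquad\|s(x)\|\le\frac{2(\varepsilon(x)+\alpha)}{\lambda(x)} .$$

*Proof.* Take $p=2$ in the proof of Theorem 3.1, and let $J$ be the derivative of $\|\cdot\|^2$. Then $\|J(y)\|=2\|y\|$. Also $J$ is norm-to-norm continuous, as is the derivative of every Fréchet differentiable convex function on $E$ (see [11, Section 2]). Put

$$s(x)=-\sum_{n=0}^\infty\mu_n(x)J\big(v(x)-y_n(x)\big).$$

By (6), $\|v(x)-y_n(x)\|<\lambda(x)$, so the $n$-th term has norm at most $2\nu_n(x)(\varepsilon(x)+\alpha)/\lambda(x)$. This gives the bound on $\|s(x)\|$. Since $\nu_n\le2^{-n}$, the series converges locally uniformly, and $s$ is continuous.

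Fix $x$ and omit it from the notation. The series $\sum_n\mu_nJ(y-y_n)$ converges uniformly for $y$ in bounded sets, so $\Delta$ is differentiable and $\Delta'(v)=-s$. For $y\in E$ and $0<t\le1$, convexity and (5) give

$$f(y)-f(v)\ge\frac{f(v+t(y-v))-f(v)}{t}\ge-\frac{\Delta(v+t(y-v))-\Delta(v)}{t}.$$

As $t\to0$, the right-hand side tends to $\langle s,y-v\rangle$. Hence $s\in\partial f(v)$. $\square$
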